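\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Mean-field teleporting walkers converge at the Metropolis acceptance rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mean-field evolution of the teleporting walker sampler of Lindsey, Weare, and Zhang. Its global convergence was known on finite state spaces, at a rate that depends on the initial condition and can be arbitrarily small even for a perfect proposal. We prove, on a general state space and for every target, proposal, and initial condition, that the $\chi^2$-divergence contracts at rate at least $0.9066\,a$, where $a$ is the smallest acceptance probability of the underlying Metropolis--Hastings chain. We show that this constant is the best possible, and that the worst-case exponent over long times is exactly $a$. We give a companion estimate, in Hellinger distance among others, that applies when the initial $\chi^2$-divergence is infinite. We also prove global existence, and we attain the linearized rate from every start comparable to the target. Finally we obtain a corresponding bound for the sampler itself, with finitely many walkers on a finite state space.
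\end{abstract}

\section{Introduction}

A Metropolis--Hastings chain can be slow for two reasons. It may reject most of its proposals, or it may accept them and still fail to travel between the modes of the target $\pi$. The first difficulty can often be removed by tuning a step size. The second, metastability, is much harder to remove.

Lindsey, Weare, and Zhang \cite{LWZ} address metastability with an ensemble of walkers, in which a perturbed copy of one walker replaces another. They formally derive a nonlinear evolution for the density $\rho_t$ of a large ensemble. Their main theorem \cite[Theorem 1]{LWZ} assumes a finite state space and a strictly positive proposal, with transition operator $\Q$. It states that
\begin{equation}\label{eq:old}
\chi^2(\pi\Vert\rho_t)\le e^{-t/\gamma}\chi^2(\pi\Vert\rho_0),\qquad
\gamma=\sup\left\{\frac{\Var_\rho(\pi/\rho)}{\Var_{\Q\rho}(\pi/\rho)}:\ \chi^2(\pi\Vert\rho)\le\chi^2(\pi\Vert\rho_0)\right\}.
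\end{equation}
As $\rho_0\to\pi$, this gives a rate that does not involve a spectral gap. Away from $\pi$ it can say very little. For example, take $\pi=(1-\ve,\ve)$, $\rho_0=(\frac12,\frac12)$, and the perfect proposal $\Q\rho=\pi$. Then $\chi^2(\pi\Vert\rho_0)<1$, but $\gamma\ge1/(4\ve)$.

We show that, in the mean-field evolution, only rejection can slow the decay of this divergence. Let $a$ be the infimum over states of the probability that the ordinary Metropolis--Hastings chain accepts its proposal. Then $1/\gamma$ can be replaced by $c_2a$, where $c_2=0.9066\ldots$, on a general state space and with no positivity assumption on the proposal. No larger constant works, even on three states. If a polynomial prefactor is allowed, the exponent improves to $a$, which is again optimal. For instance, for any Gaussian mixture in any dimension, a suitably scaled random walk proposal gives $\chi^2(\pi\Vert\rho_t)\le e^{-t/4}\chi^2(\pi\Vert\rho_0)$, however far apart the modes are. The $\chi^2$ estimate belongs to a family that also covers initial densities which miss part of the target.

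Like the theorems of \cite{LWZ}, these results concern the mean-field equation, and we do not justify the large-$N$ limit on continuous spaces. Our bound for the sampler itself is restricted to finite spaces, and the number of walkers it needs depends on $\min\pi$. We prove uniqueness of solutions only for initial densities comparable to $\pi$, though our estimates hold for every solution.

The later convergence results that we know for this equation treat the degenerate case $\Q=\mathrm{Id}$. After a time change it is then a spherical Hellinger, or Fisher--Rao, gradient flow, related to the birth-death dynamics of \cite{LLN}. Lu, Slep\v{c}ev, and Wang \cite{LSW} prove that $\chi^2(\rho_t\Vert\pi)$ decays along this flow at a target-independent rate. Carrillo et al.\ \cite{CCHHW} and Mielke and Zhu \cite{MZ} prove target-independent functional inequalities for many such flows. The former use $\chi^2(\pi\Vert\rho)$ as a Lyapunov function, as \cite{LWZ} does and as we do, and they characterize gradient dominance by an inequality for two-point densities. In all of these flows the mobility at a point is the density at that point. For an actual proposal it is $\Q\rho$, which need not be comparable to $\rho$, and this is the difficulty we resolve. Clart\'e, Diez, and Feydy \cite{CDF} prove exponential convergence on compact domains for a different nonlinear sampler, which can also draw its proposals from $\Q\rho$.

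Section \ref{sec:scheme} recalls the scheme and fixes notation. Section \ref{sec:limit} states our results for the mean-field evolution, and Section \ref{sec:finite} treats finite ensembles. Section \ref{sec:examples} contains examples, including those that establish optimality. The remaining proofs are in the appendices.

\section{Teleporting walker proposal}\label{sec:scheme}

Let $(X,dx)$ be a $\sigma$-finite measure space, let $\pi>0$ be a probability density on $X$, and let $q(y\,|\,x)$ be a jointly measurable transition density. We write $\Q\rho(y)=\int q(y\,|\,x)\rho(x)\,dx$, and we use the same symbol for a density and its measure. Throughout, $0\cdot\infty=0$.

One step of the scheme of \cite{LWZ} updates $\mathbf{x}=(x_1,\dots,x_N)$ as follows. Choose $j$ uniformly and draw $z\sim q(\cdot\,|\,x_j)$. Choose $i$ with probability proportional to the $i$-th term of
\[
Z(\mathbf{x},z)=\sum_{l=1}^N\frac{q(x_l\,|\,z)+\sum_{l'\ne l}q(x_l\,|\,x_{l'})}{\pi(x_l)}.
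\]
Form $\mathbf{x}'$ by replacing $x_i$ with $z$, and accept it with probability $\min\{1,Z(\mathbf{x},z)/Z(\mathbf{x}',x_i)\}$.

For $N=1$ this is the Metropolis--Hastings chain, whose acceptance probability at $x$ is
\begin{equation}\label{eq:acc}
A(x)=\frac1{\pi(x)}\int s(x,y)\,dy,\qquad s(x,y):=\min\{\pi(x)q(y\,|\,x),\ \pi(y)q(x\,|\,y)\}.
\end{equation}
Our rates are expressed through
\[
a:=\essinf A,\qquad \kappa:=\essinf\frac{\Q\pi}{\pi},\qquad \lambda:=\inf_\varphi\frac{\Var_{\Q\pi}(\varphi)}{\Var_\pi(\varphi)},
\]
where $\varphi$ ranges over bounded functions that are not a.e.\ constant. Observe that $a\le\kappa\le\lambda$, and that all three equal $1$ if $q$ is reversible with respect to $\pi$. In particular they can be of order one when the single chain never leaves its mode.

\section{Large-$N$ dynamics}\label{sec:limit}

With $N$ steps counted as one unit of time, the evolution derived in \cite{LWZ} is
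\begin{equation}\label{eq:dyn}
\dot\rho=\Big(1-\frac{\rho}{Z_\rho\,\pi}\Big)\Q\rho,\qquad Z_\rho:=\int\frac\rho\pi\,\Q\rho\,dx.
\end{equation}
We abbreviate
\[
u=\rho/\pi,\qquad v=\pi/\rho,\qquad Z=Z_\rho,\qquad b=1/Z,\qquad Ku=\Q\rho/\pi.
\]
The operator $K$ is positive and preserves integrals against $\pi$, and \eqref{eq:dyn} reads $\dot u=(1-bu)Ku$.

By a \emph{solution} we mean a jointly measurable family $(\rho_t)_{t\ge0}$ of probability densities with two properties. First, $Z_t<\infty$ for a.e.\ $t$, and $1/Z_t$ is essentially bounded on bounded intervals. Second, for a.e.\ $x$, the function $t\mapsto\rho_t(x)$ is locally absolutely continuous and satisfies \eqref{eq:dyn} for a.e.\ $t$. The \emph{reachable set} of $\rho_0$ is $Y:=\bigcup_{n\ge0}\{\Q^n\rho_0>0\}$.

\begin{prop}\label{prop:exist}
A solution exists for every probability density $\rho_0$ with $0<Z_{\rho_0}\le\infty$. It is unique if $\rho_0/\pi$ and $\pi/\rho_0$ are bounded. If $\pi(Y)=1$ and $\Q\pi>0$ a.e., then every solution converges to $\pi$ in total variation.
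\end{prop}

See Appendix \ref{app:exist} for the proof. If $q>0$, as assumed in \cite{LWZ}, the conditions for existence and convergence hold for every $\rho_0$.

\subsection{Global convergence analysis}

Recall that $\chi^2(\pi\Vert\rho)=\int v\,d\pi-1$. Since $\int(1-bu)\,\Q\rho\,dx=0$, differentiation along \eqref{eq:dyn} gives $\frac{d}{dt}\chi^2(\pi\Vert\rho)=-D(\rho)$, where
\begin{equation}\label{eq:D}
D(\rho):=\int(v^2-b^2)(1-bu)\,\Q\rho\,dx=\int(v-b)^2(1+bu)\,\Q\rho\,dx.
\end{equation}
(Lemma \ref{lem:diss} justifies this computation.) The estimate \eqref{eq:old} comes from $D\ge\Var_{\Q\rho}(v)$, which discards the factor $1+bu$.

We keep this factor and write $D$ as a double integral against $\pi(x)q(y\,|\,x)$. The integrand is nonnegative, so the weight can be lowered to the symmetric function $s$ of \eqref{eq:acc}, and the moves $x\to y$ and $y\to x$ can then be estimated together. An overpopulated state is emptied slowly if its neighbors are depleted, but in that case it fills those neighbors quickly. Balancing the two effects leads to the constants
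\[
c_\alpha:=\min_{0<\xi\le1}\big\{\xi+(1-\xi)(\xi^{-\alpha}-1)\big\},\qquad 0<\alpha\le2.
\]
In particular $c_2=0.9066\ldots$, attained at the real root of $2\xi^3+\xi=2$. Also $c_1=2\sqrt2-2$ and $c_{1/2}=0.7055\ldots$.

Set $F_\alpha(v):=\int_1^vw^{\alpha-2}\,dw$ for $0<v\le\infty$. For $\alpha=2$, $1$, and $\frac12$, the divergence $\int F_\alpha(\pi/\rho)\,d\pi$ equals $\chi^2(\pi\Vert\rho)$, $\mathrm{KL}(\pi\Vert\rho)$, and $2H^2(\rho,\pi)$, respectively. Here $H^2(\rho,\pi)=1-\int\sqrt{\rho\pi}\,dx$ is the squared Hellinger distance.

\begin{thm}\label{thm:global}
For any $X$, $\pi$, and $q$ as in Section \ref{sec:scheme}, every solution of \eqref{eq:dyn} satisfies, for all $t\ge0$,
\begin{align}
\chi^2(\pi\Vert\rho_t)&\le e^{-c_2at}\,\chi^2(\pi\Vert\rho_0),\label{eq:main}\\
\chi^2(\pi\Vert\rho_t)&\le 4(3+2at)^{4/3}e^{-at}\,\chi^2(\pi\Vert\rho_0).\label{eq:long}
\end{align}
More generally than \eqref{eq:main}, for every $\alpha\in(0,2]$,
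\begin{equation}\label{eq:family}
\int F_\alpha\Big(\frac\pi{\rho_t}\Big)\,d\pi\le\int F_\alpha\Big(1+e^{-c_\alpha at}\Big(\frac\pi{\rho_0}-1\Big)\Big)\,d\pi.
\end{equation}
For each value of $a\in(0,1]$, the constant $c_2$ in \eqref{eq:main} cannot be increased, and at no time can the factor in \eqref{eq:long} be replaced by one smaller than $e^{-at}$. This remains so if $X$ has three points and $q>0$.
\end{thm}

The estimates are proved in Appendix \ref{app:global}, and their optimality in Section \ref{sec:opt}.

Unlike \eqref{eq:old}, the bound \eqref{eq:family} is informative when $\chi^2(\pi\Vert\rho_0)=\infty$. Take $\alpha=\frac12$ and use $1-(1+w)^{-1/2}\le\min\{1,w/2\}$. We obtain, for every $\delta>0$,
\begin{equation}\label{eq:hell}
H^2(\rho_t,\pi)\le\pi(\rho_0<\delta\pi)+\frac{e^{-0.7at}}{2\delta}.
\end{equation}
This quantifies the principle, put forward in \cite{LWZ}, that the ensemble equilibrates quickly after it has found the modes. The first term is the mass not yet found at level $\delta$, and the time needed to balance the rest is logarithmic in $1/\delta$.

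\subsection{Asymptotic convergence analysis}

On a finite space, $\lambda$ is the smallest decay rate of the linearization of \eqref{eq:dyn} at $\pi$. Theorem 2 of \cite{LWZ} gives convergence in norm at any rate below $\lambda$, from an unspecified neighborhood of $\pi$. Since $\chi^2$ is quadratic near $\pi$, the corresponding rate for $\chi^2$ is $2\lambda$. We attain this rate on general spaces, with an explicit prefactor, from every start comparable to $\pi$. Set
\[
r_t:=\Vert\rho_t/\pi\Vert_\infty\,\Vert\pi/\rho_t\Vert_\infty,
\]
so that $\log r_t$ is Hilbert's projective distance \cite{Birkhoff} between $\rho_t$ and $\pi$.

\begin{thm}\label{thm:warm}
Suppose that $\kappa>0$ and $r_0<\infty$. Then for all $t\ge0$ and $0<\mu\le\lambda$,
\[
r_t-1\le e^{-\kappa t}(r_0-1),\qquad \chi^2(\pi\Vert\rho_t)\le r_0^{3\mu/\kappa}e^{-2\mu t}\,\chi^2(\pi\Vert\rho_0).
\]
\end{thm}

We prove this in Appendix \ref{app:warm}. One might hope that $\kappa$, the asymptotic rate guaranteed by \eqref{eq:old}, could also take the place of $a$ in Theorem \ref{thm:global}. Section \ref{sec:cycle} shows that it cannot.

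\section{Finite ensembles}\label{sec:finite}

The inequality behind \eqref{eq:main} holds at every positive density, so on a finite space it applies to the empirical density of the walkers. It is strong enough to absorb the finite-$N$ corrections, including the accept-reject step.

\begin{thm}\label{thm:finite}
Let $X$ be finite, with counting measure. Suppose that $a>0$, and set $\pi_*=\min\pi$. Let $\nu_n$ be the empirical density after $n$ steps of the scheme of Section \ref{sec:scheme}, started from a fixed configuration in which every state is occupied. Then for $n\le N^2\pi_*^2/25$,
\[
\E\min\{1,\chi^2(\pi\Vert\nu_n)\}\le e^{-0.8\,an/N}\chi^2(\pi\Vert\nu_0)+\frac{1000\,\big(2+\chi^2(\pi\Vert\nu_0)\big)}{aN\pi_*^2}.
\]
\end{thm}

The proof appears in Appendix \ref{app:finite}. The last term has the same order in $N$ as the error of $N$ independent samples. The proposal enters only through $a$, so neither the number of walkers nor the number of steps has to grow as its spectral gap closes.

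\section{Examples}\label{sec:examples}

\subsection{Random walk proposal}

Let $\pi\propto e^{-U}$ on $\R^d$, with $U\in C^2$ and $\nabla^2U\preceq LI$. This includes every mixture of Gaussians whose covariances are at least $L^{-1}I$. Let $q(\cdot\,|\,x)=\mathcal N(x,\sigma^2I)$ with $\sigma^2=1/(Ld)$. For a standard Gaussian vector $\omega$,
\[
U(x+\sigma\omega)-U(x)\le\sigma\nabla U(x)\cdot\omega+|\omega|^2/(2d).
\]
Jensen's inequality gives $\kappa\ge e^{-1/2}$. As in \cite{ALPW}, the symmetry $\omega\to-\omega$ gives $a\ge\frac12\E e^{-|\omega|^2/(2d)}\ge\frac12e^{-1/2}$. Hence a solution exists from every initial density, it converges to $\pi$, and
\[
\chi^2(\pi\Vert\rho_t)\le e^{-t/4}\chi^2(\pi\Vert\rho_0),\qquad H^2(\rho_t,\pi)\le\pi(\rho_0<\delta\pi)+\frac{e^{-t/5}}{2\delta}.
\]

\subsection{Optimality of the constants}\label{sec:opt}

Fix $a\in(0,1]$. Let $X=\{0,1,2\}$ and $\pi=(1-2\ve,\ve,\ve)$, and set
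\[
q(0\,|\,0)=1,\qquad q(2\,|\,1)=q(1\,|\,2)=a,\qquad q(0\,|\,1)=q(0\,|\,2)=1-a.
\]
Then $A=(1,a,a)$. Take $u_0(1)=\xi$ and $u_0(2)=\zeta$, and write $\phi(\xi)=(1-\xi)^2/\xi$ and $\psi(\xi)=(1-\xi)(\xi^{-2}-1)$. As $\ve\to0$, both $u_0(0)$ and $Z_0$ equal $1+O(\ve)$. Therefore
\[
\chi^2(\pi\Vert\rho_0)=\ve[\phi(\xi)+\phi(\zeta)]+O(\ve^2),\qquad D(\rho_0)=a\ve[\zeta\psi(\xi)+\xi\psi(\zeta)]+O(\ve^2).
\]
Letting $\ve\to0$ and then $\zeta\to\infty$, we find $D/\chi^2\to a(\xi+\psi(\xi))$. The minimum of this limit over $\xi\in(0,1]$ is $c_2a$. So \eqref{eq:main} fails at small times for any larger constant.

Next fix $\ve$ and take $\zeta=\xi$. By symmetry $u_t(1)=u_t(2)$, so $\dot u_t(1)\le au_t(1)$. Hence $\chi^2(\pi\Vert\rho_t)\ge2\ve e^{-at}/\xi-1$, while $\chi^2(\pi\Vert\rho_0)=2\ve/\xi+O(1)$ as $\xi\to0$. The lower limit of their ratio is at least $e^{-at}$.

To make the proposal positive, let $q'$ be the kernel above with parameter $(a-\delta)/(1-\delta)$, and use $(1-\delta)q'(y\,|\,x)+\delta\pi(y)$. Its smallest acceptance probability is exactly $a$. Both conclusions persist as $\delta\to0$, by continuous dependence on parameters.

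\subsection{Nonreversible proposals}\label{sec:cycle}

We show that for each $T$, the ratio $\chi^2(\pi\Vert\rho_T)/\chi^2(\pi\Vert\rho_0)$ can be arbitrarily close to $1$ even though $\Q\pi=\pi$, so that $\kappa=\lambda=1$.

Let $X=\{0,\dots,n+1\}$, with $\pi(j)=\ve$ for $j\ge1$. The proposal moves deterministically along $1\to2\to\dots\to n+1\to0$. From $0$ it moves to $1$ with probability $\ve/\pi(0)$, and otherwise it stays. Then $\Q\pi=\pi$, and $Ku(j)=u(j-1)$ for $j\ge1$.

Take $u_0(j)=\xi\in(0,1)$ for $1\le j\le n$, and $u_0(n+1)=\zeta>2$. For small $\ve$ we have $u_t\le\zeta$ for all $t$, by the maximum principle following Lemma \ref{lem:diss}. Hence $u_t(0)$ and $Z_t$ equal $1+O(\ve)$ uniformly in $t$, and in particular $u_t(0)\le2$ and $Z_t\ge\frac12$. From $\dot u(j)\le u(j-1)$ we get by induction
\[
u_t(n)\le\delta:=\xi e^T+2T^n/n!\qquad(t\le T).
\]
It follows that $u_T(n+1)\ge\zeta e^{-2T\delta}$. As $\ve\to0$ and then $\zeta\to\infty$, the lower limit of the ratio is therefore at least $e^{-2T\delta}$. Finally, $\delta$ can be made arbitrarily small through the choice of $n$ and $\xi$.

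\appendix

\section{Dissipation computations}

Let $\Gamma$ be the probability measure $\pi(x)q(y\,|\,x)\,dx\,dy$. Its marginals are $\pi$ and $\Q\pi$, and $Z=\iint u(x)u(y)\,d\Gamma$. Let $g:(0,\infty)\to[0,\infty)$ be nonincreasing, and put $g(0):=g(0+)$. For a density with $0<Z<\infty$, define
\[
D_g(\rho):=\int\big(g(u)-g(Z)\big)(1-u/Z)\,Ku\,d\pi.
\]
The integrand is nonnegative. The choice $g(u)=u^{-2}$ gives \eqref{eq:D}.

\begin{lem}\label{lem:diss}
Let $f:(0,\infty)\to\R$ be convex and nonincreasing, with right derivative $-g$, and put $f(0):=f(0+)$. If a solution has $\int f(u_0)\,d\pi<\infty$, then
\[
\int f(u_t)\,d\pi+\int_0^tD_g(\rho_s)\,ds=\int f(u_0)\,d\pi.
\]
\end{lem}

\begin{proof}
Both $Ku$ and $buKu$ have integral $1$. So for a.e.\ $t$,
\begin{equation}\label{eq:mass}
\int\dot u\,d\pi=0,\qquad\int|\dot u|\,d\pi\le2.
\end{equation}
Suppose first that $g$ is bounded. Then $\frac d{dt}f(u)=-g(u)\dot u$ a.e., because $\dot u=0$ for a.e.\ time at which $u$ equals $0$ or one of the countably many kinks of $f$. Integrate in $t$ and $x$, and use \eqref{eq:mass} to insert the constant $g(Z)$.

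In general, replace $g(u)$ by $g(\max\{u,\delta\})$, and replace $f$ on $[0,\delta]$ by the corresponding tangent line. As $\delta\downarrow0$, all three integrands increase to those in the statement, and monotone convergence applies.
\end{proof}

Take $f(u)=(L-u)_+$ and use $\int u_t\,d\pi=1$. We see that
\begin{equation}\label{eq:mono}
\int(L-u_t)_+\,d\pi\quad\text{and}\quad\int(u_t-L)_+\,d\pi\quad\text{are nonincreasing for every }L>0.
\end{equation}
In particular $\essinf u_t$ is nondecreasing and $\esssup u_t$ is nonincreasing.

The next lemma is the main step.

\begin{lem}\label{lem:pair}
Let $g>0$ be nonincreasing, and let $0<Z<\infty$. Set
\[
\psi(\xi):=\Big(\frac{g(Z\xi)}{g(Z)}-1\Big)(1-\xi).
\]
Suppose that $c\in[0,1]$ satisfies $\xi+\psi(\xi)\ge c$ on $[0,1]$. Then
\[
D_g(\rho)\ge a\,Zg(Z)\int\ell(u/Z)\,d\pi,\qquad
\ell(\xi):=\begin{cases}\xi\psi(\xi),&\xi\le1,\\ c\,\psi(\xi),&\xi>1.\end{cases}
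\]
\end{lem}

\begin{proof}
The function $\psi$ is nonnegative. It is nonincreasing on $[0,1]$, and $\psi(\zeta)\le\zeta-1$ for $\zeta\ge1$. We claim that
\begin{equation}\label{eq:pair}
\xi\psi(\zeta)+\zeta\psi(\xi)\ge\ell(\xi)+\ell(\zeta)\qquad(0\le\xi\le\zeta).
\end{equation}
This is immediate if $\xi=0$ and $\psi(0)=\infty$, and also if $\xi>1$. Otherwise, if $\zeta\le1$, the difference of the two sides is $(\zeta-\xi)(\psi(\xi)-\psi(\zeta))\ge0$. If $\xi\le1<\zeta$, then $\zeta-\xi\ge\psi(\zeta)$, and the difference is
\[
(\zeta-\xi)\psi(\xi)+(\xi-c)\psi(\zeta)\ge(\psi(\xi)+\xi-c)\,\psi(\zeta)\ge0.
\]

Now put $w=u/Z$. We use in turn $\pi(x)q(y\,|\,x)\ge s(x,y)$, the symmetry of $s$, and \eqref{eq:pair}:
\begin{align*}
\frac{D_g(\rho)}{Zg(Z)}=\iint w(x)\psi(w(y))\,d\Gamma
&\ge\frac12\iint\big[w(x)\psi(w(y))+w(y)\psi(w(x))\big]s(x,y)\,dx\,dy\\
&\ge\iint\ell(w(x))\,s(x,y)\,dx\,dy=\int\ell(w)A\,d\pi.
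\end{align*}
Since $\ell\ge0$ and $A\ge a$, the lemma follows.
\end{proof}

\begin{lem}\label{lem:func}
Let $0<\alpha\le2$. Let $g>0$ be such that $u^\alpha g(u)$ is nonincreasing and $u^2g(u)$ is nondecreasing. If $0<Z<\infty$, then
\[
D_g(\rho)\ge a\int\big(\one_{\{u\le Z\}}+c_\alpha\one_{\{u>Z\}}\big)\Big(\sqrt{g(u)}-\sqrt{g(Z)}\Big)^2\rho\,dx.
\]
\end{lem}

\begin{proof}
Let $G(\xi)=\sqrt{g(Z\xi)/g(Z)}$, so that $\psi=(G^2-1)(1-\xi)$. For $\xi\le1$ we have $G^2\ge\xi^{-\alpha}$, so Lemma \ref{lem:pair} applies with $c=c_\alpha$. For every $\xi>0$, the number $G(\xi)$ lies between $1$ and $1/\xi$. Hence $|G-1|/(G+1)\le|1-\xi|/(1+\xi)$, and
\[
\xi(G(\xi)-1)^2\le\frac\xi{1+\xi}\,\psi(\xi)\le\min\{\xi,1\}\,\psi(\xi).
\]
At $\xi=u/Z$, the left side multiplied by $Zg(Z)$ is $u\,(\sqrt{g(u)}-\sqrt{g(Z)})^2$.
\end{proof}

Take $g(u)=u^{-2}$ and $\rho>0$, and write $\chi=\chi^2(\pi\Vert\rho)$. Then $\int(v-b)^2\rho\,dx=\chi+(b-1)^2$, and the set $\{u>Z\}$ contributes at most $b^2$ to this integral. Lemma \ref{lem:func} therefore gives
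\begin{align}
D(\rho)&\ge c_2a\,[\chi+(b-1)^2],\label{eq:D1}\\
D(\rho)&\ge a\,[\chi+(b-1)^2-(1-c_2)b^2]\ge a\,(\chi-\tfrac19).\label{eq:D2}
\end{align}
The last step uses $c_2b^2-2b+1\ge1-1/c_2$ and $c_2>0.9$.

\section{Global convergence proof}\label{app:global}

\begin{proof}[Proof of \eqref{eq:main} and \eqref{eq:long}]
Write $\chi(t)=\chi^2(\pi\Vert\rho_t)$. We may assume that $\chi(0)<\infty$. By Lemma \ref{lem:diss}, $\chi$ is absolutely continuous with $\dot\chi=-D$. So \eqref{eq:D1} gives \eqref{eq:main}.

For \eqref{eq:long} we may also assume that $a>0$. Fix $\eta\in(0,\frac13]$, and define
\[
E(t):=\chi(t)+\int(v_t-1-\eta)_+\,d\pi.
\]
For $w>\eta$ we have $(w-\eta)(1+w)\le w^2+w^2/(4\eta)$. Take $w=v-1$ and recall that $\chi=\int(v-1)^2v^{-1}\,d\pi$. This yields
\[
\chi\le E\le\Big(2+\frac1{4\eta}\Big)\chi\le\frac\chi\eta.
\]
By Lemma \ref{lem:diss}, $\dot E=-D_g\le-D$, where $g(u)=u^{-2}(1+\one_{\{u<1/(1+\eta)\}})$. We claim that
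\begin{equation}\label{eq:E}
D_g\ge(1-2\eta)\,aE\qquad\text{whenever }E\le\eta^2/2.
\end{equation}

If $|b-1|\ge\eta$, then \eqref{eq:D1} gives $D_g\ge c_2a\eta^2\ge aE$. Otherwise $c:=b/(1+\eta)$ lies in $(1-2\eta,1)$. In the notation of Lemma \ref{lem:pair}, we then have $Zg(Z)=b$ and
\[
\psi(\xi)=(1-\xi)\big(\xi^{-2}-1+\xi^{-2}\one_{\{\xi<c\}}\big).
\]
Thus $\xi+\psi(\xi)\ge1$ for $\xi<c$, and $\xi+\psi(\xi)\ge c$ on $[c,1]$. So the lemma applies with this $c$. By inspection,
\[
\ell(\xi)\ge c\,\big[(1-\xi)^2/\xi+(1/\xi-1)\one_{\{\xi<c\}}\big].
\]
Substituting $\xi=bu$ and using $b<1+\eta$, we obtain
\[
D_g\ge ca\Big[\int(v-b)^2\rho\,dx+\int_{\{v>1+\eta\}}(v-b)\,d\pi\Big]\ge caE.
\]
This proves \eqref{eq:E}.

Let $t_1\le t_2$ be the first times at which $\chi\le1$ and $\chi\le\eta^3/2$, respectively. We bound the growth of $e^{at}\chi(t)$ on three intervals, of which the first two may be trivial.
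\begin{itemize}
\item Before $t_1$, the function $e^{at}(\chi-\frac19)$ is nonincreasing by \eqref{eq:D2}, and $\chi\le\frac98(\chi-\frac19)$. The growth factor is at most $\frac98$.
\item By \eqref{eq:D1}, $t_2-t_1\le\log(2/\eta^3)/(c_2a)$, and the growth rate on $[t_1,t_2]$ is at most $(1-c_2)a$. The factor is at most $(2/\eta^3)^{1/9}$.
\item After $t_2$ we have $E\le\eta^2/2$. By \eqref{eq:E} and $\chi\le E\le\chi/\eta$, the factor up to time $t$ is at most $\eta^{-1}e^{2\eta at}$.
\end{itemize}
Hence $e^{at}\chi(t)\le\frac98\,2^{1/9}\eta^{-4/3}e^{2\eta at}\chi(0)$ for all $t$. Given $t$, choose $\eta=1/(3+2at)$. Since $\frac98\,2^{1/9}e<4$, we obtain \eqref{eq:long}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:family}]
We prove the inequality at a fixed time $T$. For $0\le t\le T$, set
\[
\theta_t=e^{-c_\alpha a(T-t)},\qquad f_t(u)=F_\alpha(1-\theta_t+\theta_t/u).
\]
The claim is that $\int f_T(u_T)\,d\pi\le\int f_0(u_0)\,d\pi$, and we may assume that the right side is finite. Direct computation gives
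\[
g_t(u):=-f_t'(u)=\theta_tu^{-\alpha}\big((1-\theta_t)u+\theta_t\big)^{\alpha-2},\qquad
\partial_tf_t=c_\alpha a\,p_t,\quad p_t(u):=u(1-u)g_t(u).
\]
Each $g_t$ satisfies the hypotheses of Lemma \ref{lem:func}, and $g_t(u)\le Cu^{-\alpha}$ uniformly in $t$.

We first check integrability. We have $1/u\le(1-\theta_0+\theta_0/u)/\theta_0$, and $F_\alpha(\cdot/\theta_0)$ is an increasing affine function of $F_\alpha$. So $\int f_T(u_0)\,d\pi<\infty$, and Lemma \ref{lem:diss} gives $\sup_t\int f_T(u_t)\,d\pi<\infty$. If $\alpha\ge1$, it follows that $u_t>0$ a.e. For every $\alpha$ we get $\sup_t\int u_t^{1-\alpha}\,d\pi<\infty$, using Jensen's inequality when $\alpha\le1$.

For $\delta>0$, the function $f_t(u+\delta)$ is $C^1$ on $[0,T]\times[0,\infty)$ with bounded $u$-derivative. Moreover $p_t(u+\delta)\le C\max\{1,u^{1-\alpha}\}$. The chain rule, Fubini's theorem, and \eqref{eq:mass} give
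\[
\int f_T(u_T+\delta)\,d\pi+\int_0^TD_{g_t(\cdot+\delta)}(\rho_t)\,dt
=\int f_0(u_0+\delta)\,d\pi+c_\alpha a\int_0^T\!\!\int p_t(u_t+\delta)\,d\pi\,dt.
\]
Let $\delta\downarrow0$. We use monotone convergence for the terms with $f$, Fatou's lemma for the dissipation, and the reverse Fatou lemma for the last term. With $p_t(0):=0$, the result is
\begin{equation}\label{eq:fatou}
\int f_T(u_T)\,d\pi+\int_0^TD_{g_t}(\rho_t)\,dt\le\int f_0(u_0)\,d\pi+c_\alpha a\int_0^T\!\!\int p_t(u_t)\,d\pi\,dt<\infty.
\end{equation}

Finally, dropping the index $t$, the Cauchy--Schwarz inequality gives
\begin{align*}
\int p(u)\,d\pi&=\int g(u)\rho\,dx-\int u^2g(u)\,d\pi
\le\int g(u)\rho\,dx-\Big(\int\sqrt{g(u)}\,\rho\,dx\Big)^2\\
&=\Var_\rho\big(\sqrt{g(u)}\big)\le\int\Big(\sqrt{g(u)}-\sqrt{g(Z)}\Big)^2\rho\,dx.
\end{align*}
By Lemma \ref{lem:func}, $c_\alpha a\int p_t(u_t)\,d\pi\le D_{g_t}(\rho_t)$ for a.e.\ $t$. Inserting this in \eqref{eq:fatou} proves the claim.
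\end{proof}

\section{Asymptotic convergence proof}\label{app:warm}

\begin{proof}[Proof of Theorem \ref{thm:warm}]
Let $m_t=\essinf u_t$ and $M_t=\esssup u_t$, so that $r=M/m$. Both are monotone by \eqref{eq:mono}. We have $Z_t\in[m_t,M_t]$, and $Z_t$ is continuous by bounded convergence.

Let $Z^-$ and $Z^+$ be the minimum and maximum of $Z$ on $[t,t+h]$. They lie in $[m_t,M_t]$. On this interval $\dot u=(Ku/Z)(Z-u)$, and $Ku/Z\ge\beta:=\kappa m_t/Z^+$. Therefore
\[
M_{t+h}\le Z^++e^{-\beta h}(M_t-Z^+),\qquad m_{t+h}\ge Z^--e^{-\beta h}(Z^--m_t).
\]
Letting $h\downarrow0$, we find for a.e.\ $t$ that $\dot M\le-\kappa m(M-Z)/Z$ and $\dot m\ge\kappa m(Z-m)/Z$. In the derivative of the ratio, $Z$ cancels:
\[
\dot r\le-\kappa\Big(\frac MZ-1\Big)-\kappa\Big(r-\frac MZ\Big)=-\kappa(r-1).
\]
While $r>1$, the function $\log(r-1)$ is nonincreasing, so its increment is at most the integral of its derivative. This proves the first estimate.

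For the second, insert $bu\ge1/r$ and $\Q\rho\ge m\,\Q\pi$ in \eqref{eq:D}. Since $\chi^2(\pi\Vert\rho)=\Var_\rho(v)\le M\Var_\pi(v)$, we get
\[
D\ge(1+r^{-1})\,m\,\Var_{\Q\pi}(v)\ge\mu(r^{-1}+r^{-2})\,\chi^2(\pi\Vert\rho)\ge\mu\big(2-3(1-r^{-1})\big)\chi^2(\pi\Vert\rho).
\]
The first estimate gives $\int_0^\infty(1-r_t^{-1})\,dt\le\kappa^{-1}\log r_0$. Gr\"onwall's inequality completes the proof.
\end{proof}

\section{Existence proof}\label{app:exist}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
We begin with three properties of any solution. By \eqref{eq:mass}, $t\mapsto u_t$ is $2$-Lipschitz in $L^1(\pi)$. Iterating $u_t\le u_0+\int_0^tKu_s\,ds$ gives $u_t\le e^{tK}u_0$. Finally,
\begin{equation}\label{eq:duhamel}
u_t=e^{-B_t}u_0+\int_0^te^{-(B_t-B_s)}Ku_s\,ds,\qquad B_t:=\int_0^tb_sKu_s\,ds<\infty\quad\text{a.e.}
\end{equation}
By \eqref{eq:duhamel} and induction on $n$, we have $u_t>0$ a.e.\ on $\{K^nu_0>0\}$ for all $t>0$. Together with the upper bound, this shows that $\{u_t>0\}=Y$ up to a null set for every $t>0$.

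\emph{Step 1: data with $0<m\le u_0\le M$.} Put $r=M/m$ and $k=K1$. The function $k$ is integrable, but it may be unbounded. Let $\mathcal W$ be the set of measurable $w:[0,\infty)\times X\to[m,M]$, modulo null sets. For $w\in\mathcal W$, let
\[
z_w(t)=\frac{\int w_tKw_t\,d\pi}{\int w_t\,d\pi}\in[m,M].
\]
Let $\mathcal Tw$ solve the linear equation $\dot u=(1-u/z_w)Kw$ with initial value $u_0$. Then $\mathcal Tw\in\mathcal W$.

For $w,w'\in\mathcal W$, put $\Delta=|w-w'|$ and $\Delta_*=|\mathcal Tw-\mathcal Tw'|$. We have $mk\le Kw\le Mk$ and $|z_w-z_{w'}|\le C\int\Delta(1+k)\,d\pi$, where $C$ denotes constants depending only on $m$ and $M$. Hence
\[
\partial_t\Delta_*\le-\frac kr\Delta_*+CK\Delta+Ck\int\Delta(1+k)\,d\pi.
\]
For $1\le R\le\beta$, write $\widehat\Delta=\int_0^\infty e^{-\beta t}\Delta\,dt$, and give $\mathcal W$ the complete metric $\mathsf d(w,w')=\int\widehat\Delta\,(R+k)\,d\pi$. The last display implies $(\beta+k/r)\widehat\Delta_*\le CK\widehat\Delta+Ck\,\mathsf d(w,w')$. Since $(R+k)/(\beta+k/r)\le r$, we obtain
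\[
\mathsf d(\mathcal Tw,\mathcal Tw')\le\Big[\frac{Cr}R+C\int\frac{(R+k)k}{\beta+k/r}\,d\pi\Big]\mathsf d(w,w').
\]
Choose $R$ large and then $\beta$ large. By dominated convergence, $\mathcal T$ is then a contraction. Its fixed point conserves mass by the definition of $z_w$, so it is a solution. Conversely, every solution lies in $\mathcal W$ by \eqref{eq:mono} and is a fixed point. This proves uniqueness.

\emph{Step 2: compactness.} For general $u_0$, let $u_0^n$ be the normalization of $\min\{\max\{u_0,1/n\},n\}$, and let $u^n$ be the solution from Step 1. Then $u_0^n\to u_0$ pointwise and in $L^1(\pi)$. For large $n$,
\[
\tfrac12\min\{u_0,1\}\le u_0^n\le2(u_0+1).
\]
Suppose for now that $Z^n_t$ is bounded away from zero, uniformly in large $n$ and $t\le T$.

On $[0,T]$ we have $u_t^n\le\bar u:=2e^{TK}(u_0+1)\in L^1(\pi)$. By the Dunford--Pettis theorem and the Lipschitz bound, along a subsequence $u_t^n\to u_t$ weakly in $L^1(\pi)$ for every $t\le T$. We may also assume that $1/Z^n$ converges weak-$*$ in $L^\infty(0,T)$ to some $\tilde b$.

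Let $y$ satisfy $K\bar u(y)<\infty$, as a.e.\ $y$ does. Truncating $q(y\,|\,\cdot)$ and using the domination by $\bar u$, we see that $Ku_t^n(y)\to Ku_t(y)$ for every $t$, with the uniform bound $K\bar u(y)$. We can therefore pass to the limit in \eqref{eq:duhamel}. Thus $u_t^n\to u_t$ a.e.\ and in $L^1(\pi)$, and $\dot u=(1-\tilde bu)Ku$. Since $\int u_t\,d\pi=1$ for all $t$, Tonelli's theorem gives $\tilde b_tZ_t=1$ for a.e.\ $t$. So $u$ is a solution on $[0,T]$.

\emph{Step 3: the lower bound on $Z^n$.} By \eqref{eq:mono} with $L=2\delta$, any solution satisfies
\begin{equation}\label{eq:tight}
\pi(u_t<\delta)\le2\,\pi(u_0<2\delta).
\end{equation}
Suppose that $u_0>0$ a.e. For $\delta<\frac14$ we get $\pi(u_t^n<\delta)\le2\pi(u_0<4\delta)$, which tends to $0$ with $\delta$. Both marginals of $\Gamma$ are absolutely continuous with respect to $\pi$. So for some $\delta>0$, we have $Z_t^n\ge\delta^2/2$ for all $t$ and all large $n$. Step 2 and a diagonal argument give a global solution.

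Now suppose only that $Z_{\rho_0}>0$. By Fatou's lemma, $Z$ is lower semicontinuous on $L^1(\pi)$. With the Lipschitz bound, this gives the required lower bound on a short interval $[0,T]$. The resulting $u_T$ is positive exactly on $Y$, and $q(\cdot\,|\,x)$ is carried by $Y$ for a.e.\ $x\in Y$. Equation \eqref{eq:dyn} is unchanged when $\pi$ is multiplied by a constant. We may therefore continue from time $T$ by the previous case, on the space $Y$ with target $\pi/\pi(Y)$.

\emph{Step 4: convergence.} Let $\pi(Y)=1$ and $\Q\pi>0$. After a shift of time, $u_0>0$ a.e. By \eqref{eq:tight}, $\inf_tZ_t>0$ as in Step 3. By \eqref{eq:mono}, the family $(u_t)$ is uniformly integrable.

Apply Lemma \ref{lem:diss} with $f(u)=1/(1+u)$ and $g(u)=(1+u)^{-2}$. There are times $t_n\to\infty$ with $Z_{t_n}<\infty$ and $D_g(\rho_{t_n})\to0$. Put $\Psi_n=(g(u_{t_n})-g(Z_{t_n}))(1-u_{t_n}/Z_{t_n})$. Since $D_g(\rho_{t_n})=\iint u_{t_n}(x)\Psi_n(y)\,d\Gamma$, we have
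\[
\Q\pi(\Psi_n>\ve)\le\pi(u_{t_n}<\delta)+\frac{D_g(\rho_{t_n})}{\ve\delta}.
\]
By \eqref{eq:tight}, $\Psi_n\to0$ in $\Q\pi$-measure. Pass to a subsequence along which $\Psi_n\to0$ a.e.\ and $Z_{t_n}\to Z_\infty\in(0,\infty]$. The form of $\Psi_n$ then forces $u_{t_n}\to Z_\infty$ a.e. Fatou's lemma excludes $Z_\infty=\infty$, and uniform integrability gives $Z_\infty=1$ and $u_{t_n}\to1$ in $L^1(\pi)$. Finally, $\int|u_t-1|\,d\pi$ is nonincreasing by \eqref{eq:mono}, so it tends to zero.
\end{proof}

\section{Finite ensemble computations}\label{app:finite}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Put $\Lambda=aN\pi_*^2/1000$ and $\chi_n=\chi^2(\pi\Vert\nu_n)$. The claim is trivial unless $1+\chi_0\le\Lambda$, which we now assume. In particular $\Lambda\ge1$.

Consider a configuration with $N_x$ walkers at $x$ and with $1+\chi\le\Lambda$. Let $u$, $v$, $b$, and $D$ refer to its empirical density $\nu$. Since $1+\chi=N\sum_x\pi(x)^2/N_x$, we have
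\begin{equation}\label{eq:eps}
\ve:=\frac1{\min_xN_x}\le\frac{a(1+\chi)}{1000\,\Lambda}\le\frac a{1000}.
\end{equation}
The probability that the next step replaces a walker at $x$ by one at $z$ is
\[
P(x,z)=\frac{\Q\nu(z)\,N_xW(x)}{\max\big\{\sum_yN_yW(y),\ \sum_y(N_y+\delta_{yz}-\delta_{yx})W(y)\big\}},
\]
where $W(y)=\pi(y)^{-1}\sum_wq(y\,|\,w)(N_w+\delta_{wz}-\delta_{wy})$. Each modified count is within a factor $1\pm\ve$ of the original count. Hence
\[
\frac{1-\ve}{(1+\ve)^2}\,P_0\le P\le\frac{1+\ve}{1-\ve}\,P_0,\qquad P_0(x,z):=bu(x)\,\Q\nu(x)\,\Q\nu(z).
\]
The replacement changes $\chi$ by an amount $\Delta\chi$ satisfying
\[
N\Delta\chi\le\frac{v(x)^2}{1-\ve}-\frac{v(z)^2}{1+\ve},
\]
and this also holds when $x=z$. Let $S=\sum v^2\,\Q\nu$. Then $\sum P_0\,v(z)^2=S$ and $\sum P_0\,v(x)^2=S-D$. So
\[
N\,\E\Delta\chi\le(1+4\ve)(S-D)-(1-4\ve)S\le-D+8\ve S.
\]
By \eqref{eq:D} and \eqref{eq:D1},
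\[
S\le3\Big[\sum(v-b)^2\,\Q\nu+(b-1)^2+1\Big]\le\frac{7D}a+3.
\]
Combining these bounds with \eqref{eq:eps} and $D\ge0.9\,a\chi$, we find
\begin{equation}\label{eq:drift}
N\,\E\Delta\chi\le-0.944\,D+24\ve\le-0.8\,a\chi+0.024\,a/\Lambda.
\end{equation}

Let $\tau$ be the first step at which $1+\chi_n>\Lambda$. Iterating \eqref{eq:drift} gives
\[
\E[\chi_n\one_{\{\tau>n\}}]\le e^{-0.8an/N}\chi_0+0.03/\Lambda.
\]
The restriction on $n$ means that $an/(N\Lambda)\le40$. Summing \eqref{eq:drift} up to time $n\wedge\tau$ therefore gives
\[
\Lambda\,\mathbb P(\tau\le n)\le\E[1+\chi_{n\wedge\tau}]\le1+\chi_0+0.96.
\]
The theorem follows from $\E\min\{1,\chi_n\}\le\E[\chi_n\one_{\{\tau>n\}}]+\mathbb P(\tau\le n)$.
\end{proof}

\end{document}
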